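# Kernel-based function learning with self-directed exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning rate of kernel ridge regression depends on a smoothness norm of the regression function, and this norm depends on the density of the input locations. Available bounds for time-varying densities pay for the least favourable density. We ask whether an agent that sees only noisy outputs can steer itself to the most favourable one. We consider fields generated by a finite measure of sources through a periodic Matérn or spline kernel of order $\beta+d$ in dimension $d$. The answer depends on the signs of the sources. If they are nonnegative, a rule based on local sums of residuals makes ordinary kernel ridge regression converge uniformly at rate $(\log t/t)^{(\beta+d)/(2\beta+3d)}$. This rate is optimal, and its exponent exceeds $1/3$ in every dimension. Without feedback, or with sources of arbitrary sign, no estimator improves on $t^{-\beta/(2\beta+d)}$. We find the optimal rates between these two cases. We also show that, up to logarithms, the eigenvalues of the kernel operator weighted by the sources determine the cost of learning each field with nonnegative sources.

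## 1 Introduction

An agent moves over a set $X$ and measures an unknown field $\mu$ at input locations $x_i$, obtaining

$$y_i=\mu(x_i)+\nu_i,\qquad i=1,\dots,t, \tag{1}$$

where the $\nu_i$ are zero-mean errors. Kernel ridge regression estimates $\mu$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of a kernel $K$. For inputs drawn from a fixed density $p$, its learning rates are usually stated through the operator $L_pf=\int K(\cdot,a)f(a)p(a)\,da$ and the norm $\|L_p^{-r}\mu\|_p$ in $L^2(p)$ [2], [3]. Sharper uniform bounds for kernels of finite smoothness can be found in [4]–[6].

In these works the density is given once and for all. Giaretta, Bisiacco and Pillonetto [1] let it vary in a set $\mathcal P$. They prove uniform consistency when the supremum of $\|L_p^{-r}\mu\|_p$ over the convex hull of $\mathcal P$ is finite, with a bound that decays at best as $t^{-1/6}$. Their errors are independent of the inputs, so the analysis does not cover movements driven by past outputs. In their experiment $\mu=\int K(\cdot,a)h(a)\,da$, and

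$$\|L_p^{-1}\mu\|_p^2=\int_X \frac{h^2(a)}{p(a)}\,da. \tag{2}$$

They plot this quantity along the average sampling density. Both it and the error fall when external directives move the agent towards the unexplored part of the support of $h$.

By the Cauchy–Schwarz inequality, the infimum of (2) over $p$ is $(\int|h|)^2$, and it corresponds to $p\propto|h|$. This value stays bounded however concentrated the sources $h$ are, but the best density depends on the unknown field. Our question is whether the agent can do without the directives. In other words, can feedback replace the supremum over densities with an infimum?

We show that it can for nonnegative sources, as in the experiment of [1], and that it cannot for arbitrary signs. A source and a nearby sink can hide each other at coarse resolution. A positive mass is instead visible at every resolution coarser than its own, so a rough estimate tells the agent where to sample next.

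Several results on adaptive sampling are close to ours. Feedback does not improve minimax rates over Hölder balls [7], nor the exponent of the uniform rate over Besov balls on an interval [8]. Bull [8] obtains improvements in one dimension by assuming that every fine wavelet coefficient has a sufficiently large ancestor. The closest work is that of Simchowitz, Jamieson, Suchow and Griffiths [9]. They determine, up to logarithms, the cost of learning each convex function on an interval, and they separate active from passive sampling. Their problem is the analogue of our case $d=\beta=1$, and both their algorithm and their lower bound rely on secants. For noiseless interpolation, the gains from target-dependent points are studied in [10].

Our results hold in every dimension and for every smoothness, including orders for which the inverse of the kernel operator is nonlocal. The minimax rate, with its logarithm, is attained by the estimator of [1] with a single regularization parameter. The lower bound for individual fields holds for every Mercer kernel. To our knowledge these results are new.

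We borrow three classical ideas. The first is Silverman's observation that the design density sets the local bandwidth of a smoothing spline [11]. The second is the adaptive partition of Birman and Solomyak [12], whose counterpart for kernel approximation is in [13]. The third is the critical radius used for Schrödinger operators [14].

Section 2 introduces the estimator, the assumptions and the feedback rule. Section 3 states and proves the results. Section 4 works out an example, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Regularized least squares in RKHS

Kernel ridge regression is the estimator

$$\hat\mu_t=\arg\min_{f\in\mathcal H}\ \frac1t\sum_{i=1}^t(y_i-f(x_i))^2+\gamma\|f\|_{\mathcal H}^2. \tag{3}$$

It is the case $w\equiv1/(t\gamma)$ of the weighted estimator

$$\hat\mu=\arg\min_{f\in\mathcal H}\ \sum_{i=1}^t w(x_i)(y_i-f(x_i))^2+\|f\|_{\mathcal H}^2,\qquad w>0. \tag{4}$$

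The optimality condition shows that the coefficients of the solution are scaled residuals:

$$\hat\mu=\sum_i c_iK(\cdot,x_i),\qquad c_i=w(x_i)\,(y_i-\hat\mu(x_i)). \tag{5}$$

### 2.2 Assumptions

**Kernel.** The input space is the torus $X=\mathbb R^d/\mathbb Z^d$. We write $|x-a|$ for its distance and $B(x,\rho)$ for its closed balls. Fix $\beta>0$ and set $\tau=\beta+d$.

**Assumption 2.1 (kernel).** One has $K(x,a)=\sum_{j\in\mathbb Z^d}\lambda_j\cos(2\pi j\cdot(x-a))$ with

$$1/\lambda_j=|2\pi j|^\tau+\vartheta(2\pi j)>0.$$

Here $\vartheta$ is smooth, real and even, and for some $0<\tau'<\tau$ it satisfies $|\nabla^n\vartheta(\xi)|\le C_n(1+|\xi|)^{\tau'-n}$ for all $n\ge0$. ∎

Up to a constant factor, this covers the periodic spline kernels and the periodized Matérn kernels of smoothness $\beta/2$ with any length scale. Indeed, only the lattice values of $\vartheta$ matter, so it can be smoothed near the origin. The exponential kernel has $\beta=1$.

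Let $D$ be the operator that multiplies the $j$-th Fourier coefficient by $1/\lambda_j$. If $Dg$ is a finite measure, then $g=\int K(\cdot,a)\,d(Dg)(a)$ belongs to $\mathcal H$, and

$$\langle f,g\rangle_{\mathcal H}=\int f\,d(Dg),\qquad f\in\mathcal H. \tag{6}$$

**Regression function.** We bound the infimum of (2), normalized to one, and allow the sources to be a measure.

**Assumption 2.2 (sources).** One has $\mu=\mu_m:=\int K(\cdot,a)\,dm(a)$ for a signed measure $m=m^+-m^-$ with $|m|(X)\le1$. ∎

Let $\mathcal M_+$ be the set of such measures with $m^-=0$. For $0\le\kappa\le d$, let $\mathcal M_\kappa$ be the set of those with

$$m^-(B(x,\rho))\le\rho^\kappa\qquad\text{for all }x\in X,\ 0<\rho\le1.$$

Then $\mathcal M_+\subset\mathcal M_d\subset\mathcal M_\kappa\subset\mathcal M_0$, and $\mathcal M_0$ carries no sign restriction. The positive part can be arbitrarily concentrated in all these classes.

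**Data generation.** Let $\mathcal F_i$ contain the first $i$ measurements and any independent randomization.

**Assumption 2.3 (data).** Given $\mathcal F_{i-1}$, the input $x_i$ is drawn from an $\mathcal F_{i-1}$-measurable density $p_i$. The errors satisfy $\mathbb E[e^{u\nu_i}\mid\mathcal F_{i-1},x_i]\le e^{u^2\sigma^2/2}$ for all real $u$. ∎

We write $\bar p_t=t^{-1}\sum_{i\le t}p_i$. A *strategy* is a rule for choosing the $p_i$ that has access to $\mu$ only through the data. It is *open loop* if it ignores the outputs. In the lower bounds the $p_i$ may be arbitrary probability measures.

### 2.3 The feedback rule

For a compactly supported function $g$ on $\mathbb R^d$ and small $\rho$, define on $X$

$$g_{z,\rho}(a)=\rho^\beta g\big((a-z)/\rho\big).$$

Fix a smooth even function $\phi$ with $0\le\phi\le1$, equal to one on $B(0,1)$ and zero outside $B(0,2)$. Given $\kappa$ and a confidence parameter $\delta\in(0,1/2]$, set

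$$\epsilon_k=2^{-k},\qquad \ell_k=\log\frac1{\epsilon_k\delta},\qquad H_k=c_0\,\epsilon_k^{1/(\beta+\kappa)},\qquad c_0=2^{-3-1/\beta}.$$

The rule has two tuning constants, a small $\eta$ and a large $M\ge2$. It proceeds in stages $k=0,1,\dots$, starting from $\hat\rho_0\equiv H_0$.

1. Draw $n_k=\lceil M\epsilon_k^{-2}H_k^{-d}\ell_k\rceil$ inputs from the density $q_k\propto\hat\rho_k^{-\tau}$.
2. At time $t_k=n_0+\dots+n_k$, compute (3) from all the data, with $\gamma=(\eta H_k)^\tau$.
3. From its coefficients (5), form the local residual sums $J(z,\rho)=\sum_ic_i\phi_{z,\rho}(x_i)$, and set

$$\hat\rho_{k+1}(x)=\min\Big\{H_{k+1},\ \inf\{\rho+|x-z|:\ z\in X,\ 0<\rho\le H_{k+1},\ J(z,\rho)>2\epsilon_{k+1}\}\Big\}. \tag{7}$$

Each $\hat\rho_k$ is positive and 1-Lipschitz. The agent thus returns more often to small regions whose residuals have a large sum.

## 3 The main results

The letters $c,C$ denote positive constants that depend only on $K,\kappa,\sigma$, unless stated otherwise. The symbol $\asymp$ means equality up to such constants. Define

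$$\alpha_\kappa=\frac{\beta+\kappa}{2(\beta+\kappa)+d},\qquad\text{so that}\qquad \alpha_0=\frac{\beta}{2\beta+d},\quad \alpha_d=\frac{\beta+d}{2\beta+3d}>\frac13 .$$

**Proposition 3.1.** *Let Assumptions 2.1–2.3 hold. There are $\eta$ and $M$, depending only on $K,\kappa,\sigma$, such that for every $m\in\mathcal M_\kappa$, with probability at least $1-\delta$, the feedback rule gives*

$$\|\hat\mu_t-\mu\|_\infty\le C\Big(\frac{\log(t/\delta)}t\Big)^{\alpha_\kappa}\qquad\text{for all }t\in\{t_0,t_1,\dots\}. \tag{8}$$

*On the same event, $q_k\ge c$ for all $k$. If $\kappa=d$ and $m$ is a probability measure with a square-integrable density $h$, then on that event*

$$\limsup_{k\to\infty}\ \|L_{\bar p_{t_k}}^{-1}\mu\|_{\bar p_{t_k}}\le C\inf_p\|L_p^{-1}\mu\|_p. \tag{9}$$

Since $t_{k+1}\le Ct_k$, keeping the latest estimate between updates extends (8) to all $t\ge t_0$. The next result shows that (8) is optimal, and that the gain needs both feedback and a sign condition.

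**Proposition 3.2.** *Let Assumption 2.1 hold and let the errors be independent $N(0,\sigma^2)$. For all large $t$, every strategy and every estimator based on $t$ measurements have uniform error at least $\varepsilon$, with probability at least $1/8$, in each of the following cases.*

*(a) $\varepsilon=c(\log t/t)^{\alpha_\kappa}$, for some $m\in\mathcal M_\kappa$, if $0<\kappa\le d$. When $\kappa=d$, one can take $m\in\mathcal M_+$.*

*(b) $\varepsilon=ct^{-\alpha_0}$, for some $m\in\mathcal M_0$.*

*(c) $\varepsilon=ct^{-\alpha_0}$, for some $m\in\mathcal M_+$, if the strategy is open loop.*

The last result concerns individual fields. For $m\ge0$, let $L_mf=\int K(\cdot,a)f(a)\,dm(a)$. This is the kernel operator with the sources in place of the sampling density. It is nonnegative and trace class on $\mathcal H$, with $\langle L_mf,f\rangle_{\mathcal H}=\int f^2dm$. Let $N_m(u)$ be the number of its eigenvalues that are at least $u$.

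A *procedure* consists of a strategy, a stopping time $T$ and an estimate $\hat\mu$ computed at time $T$. It is $(\epsilon,\delta)$-*correct* if $\mathbb P(\|\hat\mu-\mu_m\|_\infty\le\epsilon)\ge1-\delta$ for every $m\in\mathcal M_+$. Its *cost at $m$* is the least $t$ such that $\mathbb P(T\le t,\ \|\hat\mu-\mu_m\|_\infty\le\epsilon)\ge1-\delta$.

**Proposition 3.3.** *Let $0<\epsilon\le1/2$ and $0<\delta\le1/8$.*

*(a) Under Assumptions 2.1 and 2.3, a weighted version of the feedback rule is $(\epsilon,\delta)$-correct, and its cost at every $m\in\mathcal M_+$ is at most*

$$C\,\frac{1+N_m(6\epsilon)}{\epsilon^2}\,\log\frac1\epsilon\,\log\frac1{\epsilon\delta}.$$

*(b) Let $K$ be any Mercer kernel on any compact metric space, let $K_0=\max|K|$, and let the errors be independent $N(0,\sigma^2)$. At every $m\ge0$ with $m(X)\le1/2$, every $(\epsilon,\delta)$-correct procedure costs at least*

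$$c\,\sigma^2\,\frac{N_m(6\epsilon)}{\epsilon^2}\,\frac{\log(1/\delta)}{\log(2+K_0/\epsilon)},$$

*where $c$ is a universal constant.*

### 3.1 Proof of Proposition 3.1

The ratio between the largest and smallest values of $q_k$ can grow as a power of $t$, so bounds for quasi-uniform designs do not apply. We first prove a uniform error bound that only requires the density to vary slowly on the scale of its own bandwidth. We then show that the feedback rule produces such densities.

**Test functions.**

**Lemma 3.4.** *(a) There is an integer $n_*$ such that, for $0<\rho\le1$ and smooth $f$,*

$$Df=\rho^{-\tau}\,\chi_\rho*(1-\rho^2\Delta)^{n_*}f,\qquad\|\chi_\rho\|_1\le C. \tag{10}$$

*In particular, there is $C_\phi\ge1$ with $\|D\phi_{z,\rho}\|_1\le C_\phi$ for all $\rho\le1/8$.*

*(b) There are $R\ge1$, $b_0>0$ and an even Hölder continuous function $\psi$ supported in $B(0,R)$ such that, for $b\le b_0$,*

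$$D\psi_{z,b}=\delta_z-b^{-\tau}\psi_{z,b}+r^{z,b},\qquad\|r^{z,b}\|_1\le\frac1{8\|\psi\|_1+8}, \tag{11}$$

*where $\delta_z$ is the unit mass at $z$.*

*Proof.* Say that a smooth multiplier has size $S$ at level $j$ if it vanishes for $|\xi|>2^{j+1}$ and its derivatives of each order $n$ are bounded by $C_nS2^{-jn}$. By integration by parts, its inverse Fourier transform $F$ satisfies

$$|\nabla^nF(x)|\le C_{n,n'}\,S\,2^{j(d+n)}(1+2^j|x|)^{-n'}\quad\text{for all }n,n'. \tag{12}$$

In particular $\|F\|_1\le CS$. We split multipliers with the functions $\phi(2^{-j}\xi)-\phi(2^{1-j}\xi)$. Multipliers containing $\vartheta$ are split only for $j\ge1$, leaving one low-frequency piece cut off by $\phi(\xi)$. The $L^1$ bounds pass from $\mathbb R^d$ to $X$ by periodization.

(a) Take $2n_*>\tau$. The pieces of $|\xi|^\tau(1+|\xi|^2)^{-n_*}$ have the summable sizes $\min(2^{j\tau},2^{j(\tau-2n_*)})$, and replacing $\xi$ with $\rho\xi$ does not change the $L^1$ norm. The pieces of $\rho^\tau\vartheta(\xi)(1+\rho^2|\xi|^2)^{-n_*}$ have sizes $\rho^\tau2^{j\tau'}(1+\rho2^j)^{-2n_*}$, whose sum is at most $C\rho^{\tau-\tau'}$. This proves (10), and the bound on $D\phi_{z,\rho}$ follows by scaling.

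(b) Let $G$ have Fourier transform $\hat G(\xi)=1/(1+|\xi|^\tau)$. It is even, and it is Hölder continuous because $\tau>d$. The pieces of $\hat G-\phi$ have sizes $2^{-|j|\tau}$. By (12), $G$ is integrable and smooth away from the origin, and all its derivatives are integrable over $|x|\ge1$.

Put $\psi(x)=\phi(2x/R)G(x)$, so that $\|\psi\|_1\le\|G\|_1$. Then

$$(-\Delta)^{\tau/2}\psi=\delta_0-\psi+r,\qquad r=\big(1+(-\Delta)^{\tau/2}\big)(\psi-G).$$

The first multiplier bound in (a) gives $\|r\|_1\le C\sum_{n\le2n_*}\|\nabla^n(\psi-G)\|_1$, which tends to zero as $R\to\infty$. Fix $R$ so that $\|r\|_1\le1/(16\|G\|_1+16)$.

Rescaling and periodizing gives the identity in (11), with one further remainder due to $\vartheta$. Up to translation, its Fourier transform is $b^\tau\vartheta(\xi)\hat G(b\xi)(1+\hat r(b\xi))$. The last factor multiplies $L^1$ norms by at most two. The low-frequency piece of the other factors contributes at most $Cb^\tau\|G\|_1$, and the remaining pieces have sizes $b^\tau2^{j\tau'}/(1+(b2^j)^\tau)$. The further remainder therefore has $L^1$ norm at most $Cb^{\tau-\tau'}$, and it suffices to take $b_0$ small. ∎

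**A uniform bound for strongly uneven sampling.** Consider (4) with deterministic $t$ and $w$, and put $V=w\sum_{i\le t}p_i$. The function $V^{-1/\tau}$ acts as a local bandwidth.

**Lemma 3.5.** *Fix $A\ge1$ and $\theta>0$. For every sufficiently small $\eta$ there is $M'$ with the following property. Let $0<\epsilon\le1$, $0<\delta\le1/2$, and let $\rho:X\to[\epsilon^{1/\beta}/A,\,1/8]$ be deterministic. Suppose that almost surely, for all $x$ and all $a\in B(x,\rho(x)/A)$,*

*(i) $A^{-1}\le V(x)(\eta\rho(x))^\tau\le A$ and $|V(a)/V(x)-1|\le A|a-x|/\rho(x)$;*

*(ii) $w(a)(\eta\rho(x))^\beta\le v:=\epsilon^2/\big(M'\log\frac1{\epsilon\delta}\big)$;*

*(iii) $\rho(x)^\beta\,|m|(B(x,\rho(x)/A))\le2\epsilon$.*

*Then $\mathbb P(\|\hat\mu-\mu\|_\infty>\theta\epsilon)\le\epsilon\delta/2$.*

*Proof.* Here constants may depend on $A$, but not on $\eta$, $M'$ or the small number $\zeta\in(0,1)$ chosen below. Set

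$$e=\mu-\hat\mu,\qquad W=\sum_iw(x_i)\delta_{x_i},\qquad \Xi=\sum_iw(x_i)\nu_i\delta_{x_i}.$$

Choose a set of at most $C(\eta\epsilon^{1/\beta})^{-d}$ centres such that every point is within $\eta\epsilon^{1/\beta}/A^2$ of a centre. For a centre $x$, let $s=\eta\rho(x)$ and $U=B(x,4RAs)$. For small $\eta$ we have $As\le b_0$ and $U\subset B(x,\rho(x)/A)$. By (i), $s^\beta\int_UV\le C$.

Let $\mathcal G_x$ consist of $s^\beta1_U$ and the functions

$$\psi_{z,b},\quad|\psi_{z,b}|,\quad b^{-\beta}\psi_{z,b}\psi_{z',b},\qquad z,z'\in B(x,3RAs),\quad s/A\le b\le As.$$

They are all bounded by $Cs^\beta1_U$. Since $\psi$ is Hölder, $\mathcal G_x$ has a $\zeta\epsilon s^\beta$-net in the uniform norm with at most $(C/\zeta\epsilon)^C$ elements. We include $s^\beta1_U$ in the net.

We use Bernstein's inequality for martingales (see, e.g., [15]) in the following form. If adapted variables $Y_i$ satisfy $\sum_i\mathbb E[|Y_i|^n\mid\mathcal F_{i-1}]\le n!\,v_1^{n-1}$ for all $n\ge2$, then

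$$\mathbb P\Big(\Big|\sum_i\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big)\Big|>u\Big)\le2e^{-u^2/(6v_1)},\qquad0<u\le1.$$

Take $Y_i=w(x_i)g(x_i)\xi_i$, with $g$ in the net and $\xi_i$ equal to $1$, $\nu_i$ or $|\nu_i|$. Since $|wg|\le Cv$ and $\int|g|V\le C$, the moment condition holds with $v_1=Cv$. Take $u=\zeta\epsilon$ and a union bound over all centres and nets. The failure probability is at most

$$(C/\zeta\eta\epsilon)^C(\epsilon\delta)^{c\zeta^2M'}.$$

This is at most $\epsilon\delta/2$ once $M'$ is large in terms of $\zeta$ and $\eta$.

Work outside the failure event. The choice $g=s^\beta1_U$ gives $s^\beta(W+|\Xi|)(U)\le C$. We can therefore pass from the net to the whole family:

$$\Big|\int g\,dW-\int gV\Big|+\Big|\int g\,d\Xi\Big|\le C\zeta\epsilon,\qquad g\in\mathcal G_x. \tag{13}$$

Now let $b=V(x)^{-1/\tau}\in[s/A,As]$, and let $\Theta$ be the signed measure $W-b^{-\tau}da$. By (i) and (13),

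$$b^\beta|\Theta|(U)\le C,\qquad\Big|\int g\,d\Theta\Big|\le C(\zeta+\eta)\quad\text{for }g\in\mathcal G_x. \tag{14}$$

Equations (5) and (6) give $\langle e,g\rangle_{\mathcal H}=\int g\,dm-\int ge\,dW-\int g\,d\Xi$ for all $g\in\mathcal H$. Take $g=\psi_{z,b}$ and evaluate the left side with (6) and (11). This yields

$$e(z)=f(z)-\int\psi_{z,b}\,e\,d\Theta,\qquad f(z):=\int\psi_{z,b}\,(dm-d\Xi)-\int r^{z,b}e. \tag{15}$$

For $z\in B(x,2Rb)$, condition (iii) together with (11) and (13) gives

$$|f(z)|\le C(\eta^\beta+\zeta)\epsilon+\frac{\|e\|_\infty}{8\|\psi\|_1+8}. \tag{16}$$

Let $x'\in B(x,b)$. Substitute (15) into itself and use $\psi_{z,b}(a)=\psi_{a,b}(z)$:

$$e(x')=f(x')-\int\psi_{x',b}\,f\,d\Theta+\int\Big[\int\psi_{x',b}\,\psi_{a,b}\,d\Theta\Big]e(a)\,d\Theta(a).$$

The bracket vanishes unless $a\in B(x,3Rb)$, and by (14) it is at most $Cb^\beta(\zeta+\eta)$ in absolute value. So the last term is at most $C(\zeta+\eta)\|e\|_\infty$. Also, for small $\zeta$ and $\eta$,

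$$\int|\psi_{x',b}|\,d|\Theta|\le\int|\psi_{x',b}|\,d\Theta+2\|\psi\|_1\le2\|\psi\|_1+1.$$

The balls $B(x,b)$ around the centres cover $X$. Using (16), we conclude that

$$\|e\|_\infty\le C(\eta^\beta+\zeta)\epsilon+\Big(\frac14+C(\zeta+\eta)\Big)\|e\|_\infty.$$

For small $\zeta$ and $\eta$ this gives $\|e\|_\infty\le\theta\epsilon$. ∎

**The critical radius.** The quantity that (7) estimates is

$$\rho_k(x)=\min\Big\{H_k,\ \inf\{\rho>0:\ \rho^\beta m^+(B(x,\rho))>\epsilon_k\}\Big\}. \tag{17}$$

It is 1-Lipschitz in $x$ and nonincreasing in $k$. Since $m^+(X)\le1$, we have $\rho_k\ge c_0\epsilon_k^{1/\beta}$ and $\rho_0\equiv H_0$. Moreover,

$$\rho_k(x)^\beta\,|m|(B(x,\rho))\le2\epsilon_k\qquad\text{for }\rho<\rho_k(x). \tag{18}$$

Indeed, $m^+$ contributes at most $\epsilon_k$ by (17), and $m^-$ contributes at most $H_k^{\beta+\kappa}\le\epsilon_k$.

Let $\mathcal T_k$ be the finite set of half-open dyadic cubes $Q$, of side $s_Q$, with $s_Q^\beta m^+(Q)>3^{-d}\epsilon_k$. Suppose that $\rho_k(x)<H_k$, and let $s$ be the power of two with $s/2\le\rho_k(x)<s$. Then $s^\beta m^+(B(x,s))>\epsilon_k$, so one of the $3^d$ cubes of side $s$ around $x$ belongs to $\mathcal T_k$. Consequently,

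$$\int_X\rho_k^{-u}\le H_k^{-u}+C\sum_{Q\in\mathcal T_k}s_Q^{d-u},\qquad u\in\{d,\tau\}. \tag{19}$$

Every cube of $\mathcal T_k$ contains a minimal one, and the minimal cubes are disjoint. Summing a geometric series over the ancestors of each minimal cube gives

$$\sum_{Q\in\mathcal T_k}s_Q^{-\beta}\le C\sum_{Q\text{ minimal}}s_Q^{-\beta}\le\frac C{\epsilon_k}\sum_{Q\text{ minimal}}m^+(Q)\le\frac C{\epsilon_k}.$$

Since $H_k^\tau\le\epsilon_k$, it follows that

$$\int_X\rho_k^{-\tau}\asymp H_k^{-\tau}. \tag{20}$$

**An accurate estimate gives the next radius.** Let $k\ge1$, and suppose that the estimate from stage $k-1$ has uniform error at most $\epsilon_k/(2C_\phi)$. We claim that

$$\rho_k/2\le\hat\rho_k\le3^{1/\beta}\rho_k. \tag{21}$$

We have $J(z,\rho)=\langle\hat\mu,\phi_{z,\rho}\rangle_{\mathcal H}$. By (6) and Lemma 3.4(a), this differs from $\int\phi_{z,\rho}\,dm$ by at most $\epsilon_k/2$. For $\rho\le H_k$ we also have $\int\phi_{z,\rho}\,dm^-\le\rho^\beta(2\rho)^\kappa\le\epsilon_k/2$. Hence

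$$\rho^\beta m^+(B(z,\rho))-\epsilon_k\le J(z,\rho)\le\rho^\beta m^+(B(z,2\rho))+\epsilon_k.$$

If $J(z,\rho)>2\epsilon_k$, the right inequality implies $\rho_k(x)\le2\rho+|x-z|$. This proves the first half of (21). The second half is immediate when $3^{1/\beta}\rho_k(x)\ge H_k$. Otherwise, the left inequality gives $J(x,3^{1/\beta}\rho)>2\epsilon_k$ for every $\rho$ slightly larger than $\rho_k(x)$, and the claim follows.

**An accurate radius gives the next estimate.** Consider an auxiliary run in which $\hat\rho_k$ is replaced by $\rho_k$ whenever (21) fails. In this run (21) always holds, and all the radii are 1-Lipschitz. We check the hypotheses of Lemma 3.5 at time $t_k$, with $\rho=\rho_k$ and $\epsilon=\epsilon_k$. By (20),

$$V=\eta^{-\tau}\sum_{j\le k}\omega_j\hat\rho_j^{-\tau},\qquad\omega_j=\frac{n_j}{t_kH_k^\tau\int\hat\rho_j^{-\tau}}\asymp\frac{n_jH_j^\tau}{t_kH_k^\tau}.$$

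We have $t_k\asymp n_k$ and $n_jH_j^\tau\asymp M\ell_j\epsilon_j^{-2}H_j^\beta$, and the last expression at least doubles with $j$. Thus $\omega_k\ge c$ and $\omega_j\le C2^{j-k}$. Every $\hat\rho_j$ with $j\le k$ is 1-Lipschitz and at least $\rho_k/2$. Together with (21), these facts give (i), for some $A\ge1/c_0$ that does not depend on $\eta$ or $M$.

Condition (iii) follows from (18). Condition (ii) holds for $M\ge M'\eta^{-d}$, because

$$w\cdot(\eta\rho_k)^\beta\le\frac{(\eta H_k)^{-d}}{n_k}\le\frac{\epsilon_k^2}{\eta^dM\ell_k}.$$

Choose $\theta=1/(4C_\phi)$, then $\eta$, then $M$. With probability at least $1-\sum_k\epsilon_k\delta/2=1-\delta$, the auxiliary run has error at most $\theta\epsilon_k$ at the end of every stage $k$. On this event the preceding step shows that no replacement ever occurs, so the auxiliary run coincides with the actual one. Since $t_k\asymp\epsilon_k^{-1/\alpha_\kappa}\ell_k$ and $\ell_k\le\log(t_k/\delta)$, we obtain (8). The bound $q_k\ge c$ follows from (20) and (21).

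Finally, let $\kappa=d$ and $dm=h\,da$ as in the statement. By (i), $\bar p_{t_k}\asymp\epsilon_k\rho_k^{-\tau}$. By (18), $\bar p_{t_k}(x)$ is then at least $c$ times the average of $h$ over $B(x,\rho_k(x)/2)$. The Lebesgue differentiation theorem gives $\liminf_k\bar p_{t_k}\ge ch$ almost everywhere. As $h^2/\bar p_{t_k}\le Ch^2$, Fatou's lemma yields $\limsup_k\int h^2/\bar p_{t_k}\le C\int h=C$. The infimum of (2) equals one, so this is (9). ∎

**Remark 3.6.** The proof also covers the deterministic choice $\hat\rho_k=\rho_k$. For $\kappa=0$ this is uniform sampling, so the exponent in Proposition 3.2(b) and (c) is attained. One can also take $\kappa=d$ and use $|m|$ in place of $m^+$ in (17). Directives from someone who knows $|m|$ then make (3) attain the exponent $\alpha_d$ for every signed measure. A favourable density therefore always exists, and Proposition 3.2(b) shows that the agent cannot always find it.

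### 3.2 Proof of Proposition 3.2

We use the standard change of measure for sequential experiments (see, e.g., [16]). Let $P,P'$ be the laws of the first $t$ measurements under one strategy and two fields $\mu,\mu'$. For every event $E$,

$$\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\,\mathbb E_P\sum_{i\le t}(\mu-\mu')^2(x_i)\ \ge\ P(E)\log\frac1{P'(E)}-\log2. \tag{22}$$

**Parts (a) and (b).** Divide $X$ into dyadic cells of side $s\le2^{-6}$. Group them into dyadic blocks of side $s'$, where $s\le s'\le2^{-6}$ and $2^{-7}s^{\kappa/d}\le s'\le s^{\kappa/d}$. The number $n$ of blocks is even, and $n\ge\max(64,s^{-\kappa})$.

A *configuration* $S$ is a set of cell centres with at most one centre in each block. With $\rho=s/5$ and a small constant $c_1$, put

$$\mu^S=c_1\rho^\kappa\sum_{z\in S}\phi_{z,\rho}.$$

The bumps have disjoint supports and height $2\varepsilon:=c_1\rho^{\beta+\kappa}$.

By (10), $D\mu^S=\chi_\rho*F$, where $|F|\le Cc_1s^{\kappa-d}$ on the selected cells and $F=0$ elsewhere. The integral of $|F|$ over a ball of radius $u\le1$ is at most $Cc_1$ times

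$$s^{\kappa-d}u^d\ \text{ if }u\le s,\qquad s^\kappa\ \text{ if }s\le u\le s',\qquad(u/s')^ds^\kappa\ \text{ if }u\ge s'.$$

In each case this is at most $Cc_1u^\kappa$. Also $\|F\|_1\le Cc_1$. Convolution with $\chi_\rho$ preserves these bounds up to a constant, so $D\mu^S\in\mathcal M_\kappa$ for small $c_1$. When $\kappa=d$, we can also ensure $|D\mu^S|\le1/2$. Adding the constant source density $1/2$ then places all the sources in $\mathcal M_+$ without changing the differences between fields.

Let $E_S$ be the event $\|\hat\mu-\mu^S\|_\infty<\varepsilon$. These events are disjoint. Suppose that $P_S(E_S)\ge7/8$ for every $S$.

Draw $S$ uniformly among the configurations with $n/2$ points. Form $S'$ by adding one of the $s^{-d}/2$ admissible centres, chosen uniformly. Given $S'$, the set $S$ is uniform among $n/2+1$ possibilities, so the mean of $P_{S'}(E_S)$ is at most $2/n$. Since the bumps are disjoint, the mean of $\mathrm{KL}(P_S\|P_{S'})$ is at most $4t\varepsilon^2s^d/\sigma^2$. By (22), $P_{S'}(E_S)\ge\frac14e^{-2\mathrm{KL}(P_S\|P_{S'})}$. Jensen's inequality now gives

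$$\frac{8t\varepsilon^2s^d}{\sigma^2}\ge\log\frac n8\ge\frac12\log\max(64,s^{-\kappa}).$$

Take $s\asymp(\log t/t)^{1/(2\beta+2\kappa+d)}$ if $\kappa>0$, and $s\asymp t^{-1/(2\beta+d)}$ if $\kappa=0$. For small $c_1$ the last display fails, which proves (a) and (b).

**Part (c).** Let $\rho=t^{-1/(2\beta+d)}/8$. In open loop the law of the inputs does not depend on the field. By averaging over $z$, some ball $B(z,2\rho)$ receives at most $Ct\rho^d$ inputs in expectation.

For $c_1\le1/C_\phi$, the positive and negative parts of $c_1D\phi_{z,\rho}$ both belong to $\mathcal M_+$. Their fields differ by $c_1\phi_{z,\rho}$. The divergence in (22) is thus at most $Cc_1^2t\rho^{2\beta+d}$, which is below one for small $c_1$. An estimator with error less than $c_1\rho^\beta/2$, with probability $7/8$ under both fields, would force it to be at least $\frac78\log8-\log2>1$. ∎

### 3.3 Proof of Proposition 3.3

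**Part (a).** Modify the rule by taking $H_k=c_0$ for all $k$. With $Z_k=\int\hat\rho_k^{-d}$, use

$$q_k=\frac{\hat\rho_k^{-d}}{Z_k},\qquad n_k=\lceil M\epsilon_k^{-2}Z_k\ell_k\rceil,\qquad w=\frac{Z_k}{\eta^\tau n_k}\,\hat\rho_k^{-\beta}.$$

Compute (4) from the data of stage $k$ alone, and update the radius by (7). Stop after the first stage $k$ with $\epsilon_k\le\epsilon$.

Since $m^-=0$, the proofs of (18), (19) and (21) remain valid. Apply Lemma 3.5 conditionally on the earlier stages, assuming (21). Now $V=(\eta\hat\rho_k)^{-\tau}$, which gives (i), and the left side of (ii) is at most $C\epsilon_k^2/(\eta^dM\ell_k)$. The same induction as before applies. With probability at least $1-\delta$, the final error is at most $\epsilon$ and, by (19),

$$T\le C\epsilon_k^{-2}\ell_k\int\rho_k^{-d}\le C\epsilon^{-2}\log\frac1{\epsilon\delta}\,\big(1+\#\mathcal T_k\big). \tag{23}$$

The cubes in $\mathcal T_k$ have at most $C\log(1/\epsilon)$ different sides. It remains to show that the number $n$ of those with a given side $s$ is at most $C(1+N_m(6\epsilon))$.

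Let $\Gamma\ge\sqrt d$ be a large constant and put $\rho=\Gamma s$. If $\rho>1/8$, then $n\le(8\Gamma)^d$. Otherwise, select at least $cn/\Gamma^d$ of these cubes whose centres $z_Q$ are more than $4\rho$ apart. For $f=\sum a_Q\phi_{z_Q,\rho}$, the definition of $\mathcal T_k$ gives

$$\int f^2dm\ge3^{-d}\epsilon_ks^{-\beta}\rho^{2\beta}\sum a_Q^2.$$

By (10) and the disjointness of the supports,

$$\|f\|_{\mathcal H}^2\le\|f\|_2\|Df\|_2\le C\rho^\beta\sum a_Q^2.$$

The ratio is at least $c\Gamma^\beta\epsilon_k$, which exceeds $6\epsilon$ for large $\Gamma$. By the min–max principle, $N_m(6\epsilon)\ge cn/\Gamma^d$.

**Part (b).** Let $t$ be the cost at $m$, which we may assume finite, and assume $n:=N_m(6\epsilon)\ge1$. If the procedure stops before time $t$, let it continue sampling in a fixed way. Let $\pi$ be the average of the laws of $x_1,\dots,x_t$ under $m$.

If $g$ is continuous and $\|g\|_\infty\le1$, then $(1+g)m\in\mathcal M_+$, and its field is $\mu_m+L_mg$. Suppose that $\|L_mg\|_\infty=3\epsilon$. The event $\{T\le t,\ \|\hat\mu-\mu_m\|_\infty\le\epsilon\}$ has probability at least $1-\delta$ under $m$ and at most $\delta$ under $(1+g)m$. Since $\delta\le1/8$, (22) gives $t\|L_mg\|_\pi^2\ge\sigma^2\log(1/\delta)$. By homogeneity, every continuous $g$ satisfies

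$$\|L_mg\|_\infty\le3\epsilon\|g\|_\infty+\Lambda\|L_mg\|_\pi,\qquad\Lambda^2:=\frac{9\epsilon^2t}{\sigma^2\log(1/\delta)}. \tag{24}$$

We turn (24) into an eigenvalue bound by a determinant argument, in the spirit of the estimates for 2-summing operators [17]. Let $E\subset\mathcal H$ be the span of the $n$ eigenfunctions with eigenvalue at least $6\epsilon$. On $E$, the operator $S=3\epsilon L_m^{-1}$ is diagonalizable with eigenvalues in $(0,1/2]$. Inequality (24) reads $\|f\|_\infty\le\|Sf\|_\infty+\Lambda\|f\|_\pi$. Iterating it and applying the Cauchy–Schwarz inequality gives

$$\|f\|_\infty^2\le2\Lambda^2\mathcal Q(f),\qquad\mathcal Q(f):=\sum_{j\ge0}2^j\|S^jf\|_\pi^2<\infty. \tag{25}$$

So $\mathcal Q$ is a positive definite quadratic form on $E$, and $\mathcal Q(f)=\|f\|_\pi^2+2\mathcal Q(Sf)$.

Take a $\mathcal Q$-orthonormal basis $f_1,\dots,f_n$ that is also orthogonal in $L^2(\pi)$, and set $u_j=\|f_j\|_\pi^2$. By (25), $\sum_jf_j(x)^2\le2\Lambda^2$ for every $x$. In this basis the form $2\mathcal Q(Sf)$ has matrix $\mathrm{diag}(1-u_j)$. Hence

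$$\sum_ju_j\le2\Lambda^2,\qquad\prod_j(1-u_j)=2^n(\det S)^2\le2^{-n}.$$

Since $f_j=L_mSf_j/(3\epsilon)$, inequality (25) also gives

$$u_j\le(K_0/\epsilon)^2\|Sf_j\|_\infty^2\le(K_0\Lambda/\epsilon)^2(1-u_j).$$

For $0\le u<1$ one has $\log\frac1{1-u}\le u\big(1+\log\frac1{1-u}\big)$. Combining these facts,

$$n\log2\le\sum_j\log\frac1{1-u_j}\le2\Lambda^2\Big(1+\log\big(1+K_0^2\Lambda^2/\epsilon^2\big)\Big).$$

The trace of $L_m$ is at most $K_0$, so $n\le K_0/(6\epsilon)$. Thus either $\Lambda^2\ge n$, or the last parenthesis is at most a universal multiple of $\log(2+K_0/\epsilon)$. In both cases $\Lambda^2\ge cn/\log(2+K_0/\epsilon)$, which is the claim. ∎

## 4 Example

We illustrate the results on the periodic exponential kernel, for which $\beta=1$. The figures below come from the formulas of Section 3, not from a simulation.

First take one unit source at a point $a$, with $\kappa=d$. Then

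$$\rho_k(x)=\min\{H_k,\ \max(|x-a|,\epsilon_k)\}.$$

By (20) and (21), a fixed fraction of the inputs falls within distance $\epsilon_k$ of the source, while another fixed fraction remains spread over the whole domain. A single value of $\gamma$ thus produces a bandwidth of order $\epsilon_k$ at the cusp of the field, and of order $\epsilon_k^{1/(d+1)}$ far from it.

Next, suppose that nonnegative sources lie on an unknown set that meets $O(s^{-d'})$ dyadic cubes of side $s$, with $d'>0$. Summing over dyadic sides gives

$$\#\mathcal T_k=O\Big(\sum_s\min(s^{-d'},\,s/\epsilon_k)\Big)=O\big(\epsilon_k^{-d'/(d'+1)}\big).$$

By (23), the weighted rule adapts to $d'$ without knowing it. For finitely many point sources, $N_m$ is bounded by their number.

Up to logarithms, uniform accuracy $\epsilon$ is obtained with $\epsilon^{-e}$ measurements, where $e$ is given in the table. The first four rows are minimax values.

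| Sources and sampling | $d=1$ | $d=2$ | $d=3$ | general $d$ |
|---|---|---|---|---|
| $\mathcal M_+$, open loop | 3 | 4 | 5 | $d+2$ |
| $\mathcal M_0$, feedback | 3 | 4 | 5 | $d+2$ |
| $\mathcal M_{d/2}$, feedback | 8/3 | 3 | 16/5 | $4-4/(d+2)$ |
| $\mathcal M_+$, feedback | 5/2 | 8/3 | 11/4 | $3-1/(d+1)$ |
| Nonnegative on a rectifiable curve, weighted rule | 5/2 | 5/2 | 5/2 | 5/2 |
| Finitely many positive atoms, weighted rule | 2 | 2 | 2 | 2 |

The third row includes, after normalization, all measures whose negative part has a square-integrable density. This amounts to imposing the smoothness condition of [1], with $r=1$ and uniform $p$, on the sinks alone.

## 5 Conclusions

A sampling density matched to the sources of a field can improve the uniform learning rate of kernel ridge regression by a power of $t$. We have determined when an agent can find such a density from its own measurements. It can if the sources are nonnegative, and the optimal exponent then exceeds $1/3$ in every dimension. If the signs are unrestricted, feedback does not improve the exponent. Between these cases, the optimal rate is set by how concentrated the sinks can be.

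The upper bounds are proved for periodic kernels of finite smoothness, with constants that depend on the dimension and have not been optimized. They do not cover domains with boundary or the Gaussian kernel. Logarithmic gaps remain for $\kappa=0$, in open loop, and in Proposition 3.3.
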